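\documentclass[11pt]{article}
\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,enumitem,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newlist{parts}{enumerate}{1}
\setlist[parts]{wide=0pt,label={\upshape(\roman*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\Npiv}{N_{\mathrm{piv}}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\textbf{Minimal sample size in nested and crossed ANOVA models without normality: the limits of the pivot effect}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule\medskip
\begin{small}
\noindent\textbf{Abstract:}\quad
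Spangl, Kaiblinger, Ruckdeschel and Rasch showed that the exact $F$-test of a fixed factor $A$ in a balanced normal ANOVA model needs the fewest observations if one design parameter, the pivot, is increased and the others are kept minimal. We ask how far this extends to given non-normal distributions, when all tests compete. A random factor $B$ is nested in or crossed with $A$, and further random factors may be nested in the cells. For nested models with log-concave densities we prove that the Kullback--Leibler divergence and the squared Hellinger distance per observation are nonincreasing in every non-pivot parameter. If the densities are also positive with finite Fisher information, then the pivot design is the unique minimal balanced design for all sufficiently small effects. For crossed models with such densities, the same holds for all variance components if and only if all components below the interaction are normal. Without log-concavity, the pivot design of a nested model can be too large by an arbitrary factor, even if the only non-normal component is a mixture of two centered normal distributions.

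\medskip
\noindent\textbf{Keywords:}\quad ANOVA. Experimental size determination. Fisher information. Log-concavity. Total positivity.

\medskip
\noindent\textbf{MSC\,2020:}\quad 62K05; 62J10; 62B10.
\end{small}
\medskip\hrule

\section{Introduction}

Let $A$ be a fixed factor with $a\ge2$ levels, and let $H_0$ be the hypothesis that its effects $\alpha_1,\dots,\alpha_a$ are equal. As in \citet{SKRR}, random factors are printed in bold, $\times$ denotes crossing with interaction, and $A\succ B$ means that $B$ is nested in $A$. For $d\ge1$ we study
\begin{align}
\text{the nested model}\quad & A\succ\bB\succ\bC_1\succ\dots\succ\bC_{d-1}, \label{eq:nested}\\
\text{the crossed model}\quad & (A\times\bB)\succ\bC_1\succ\dots\succ\bC_{d-1}. \label{eq:crossed}
\end{align}
For $d\le2$ these are $A\succ\bB$, $A\succ\bB\succ\bC$, $A\times\bB$ and $(A\times\bB)\succ\bC$. The factor $B$ has $b$ levels, $C_\ell$ has $m_\ell$ levels, and there are $m_d=n$ replicates. These parameters are integers $\ge2$. We write $m=(m_1,\dots,m_d)$, $|m|=m_1\cdots m_d$ and $\two=(2,\dots,2)$. The design $(b,m)$ has size $ab|m|$. Its observations are
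\[
y_{ijk_1\dots k_d}=\mu+\alpha_i+\beta_j+\xi^0_{ij}+\xi^1_{ijk_1}+\dots+\xi^d_{ijk_1\dots k_d},
\qquad \sum_i\alpha_i=0,
\]
where $\beta_j$ is absent in the nested model. All random terms are independent, with mean zero and finite variance. The $\beta_j$ have density $g$, and the $\xi^\ell$ have density $f_\ell$ and variance $\sigma_\ell^2$. Thus $\xi^0$ is the effect of $B$ in \eqref{eq:nested} and the interaction in \eqref{eq:crossed}, and $\xi^d$ is the error. We call $\xi^1,\dots,\xi^d$ the inner components.

For normal components and real parameters, \citet[Theorem~2.7]{SKRR} prove that the $F$-test reaches a given power with the least size if only $b$ is increased and $m=\two$. This ``pivot'' effect confirmed suggestions of \citet{RPVG}. It is the same for \eqref{eq:nested} and \eqref{eq:crossed}, and it can be read off from the model formula. One may therefore expect it to be a property of the classification that has little to do with normality. We show that the two classifications behave very differently in this respect. Since the $F$-test does not use the shape of the distributions, we let all tests compete.

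\begin{itemize}
\item In the nested model with log-concave densities, the information per observation is largest for $m=\two$, at every effect size (Theorem~\ref{thm:div}). This gives a lower bound for the size of every design. For regular densities and small effects, the pivot design is exactly minimal (Theorem~\ref{thm:pivot}).
\item In the crossed model with regular log-concave densities, the pivot effect for small effects holds for all variance components if and only if the inner components are normal (Theorem~\ref{thm:crossed}).
\item In the nested model, log-concavity cannot be weakened to symmetry and unimodality. The loss is unbounded, and for $A\succ\bB$ with normal errors and given variances we find its exact supremum (Theorem~\ref{thm:fail}).
\end{itemize}

Section~\ref{sec:main} contains a sample size formula and the results for nested models. Section~\ref{sec:crossed} treats crossed models, and Section~\ref{sec:unimodal} gives the counterexamples for nested models. The theorems are proved in Appendix~A.

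\section{Main results}\label{sec:main}

Fix a type~I risk $\alpha$ and a power requirement $P$, with $0<\alpha<P<1$. The densities are given, while $\mu$ and the $\alpha_i$ are unknown. A test is \emph{adequate} if, for all $\mu$, it rejects with probability at most $\alpha$ under $H_0$, and with probability at least $P$ whenever $\alpha_{\max}-\alpha_{\min}\ge\delta$. Let $b_\delta(m)$ be the least $b$ for which $(b,m)$ admits an adequate test. The \emph{pivot design} is $(b_\delta(\two),\two)$, and we compare
\[
\Npiv(\delta)=a\,2^d\,b_\delta(\two)
\qquad\text{with}\qquad
N_{\min}(\delta)=\min_m\,a\,|m|\,b_\delta(m).
\]
We say that \emph{the pivot effect holds} if, for all sufficiently small $\delta$, the minimum is attained only at $m=\two$.

A density $f$ is \emph{regular} if it is positive on $\R$, locally absolutely continuous, and $I(f)=\int f'^2/f<\infty$. The normal, logistic, Laplace and Gumbel densities are regular and log-concave. The uniform and exponential densities are log-concave but not regular. We write $\psi_\ell=-f_\ell'/f_\ell$.

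\subsection{The information of a design}

Let $Y$ collect the observations with $j=1$, for $\mu=0$ and under $H_0$. Put
\[
S_i=E\bigl[\psi_0(\xi^0_{i1})\mid Y\bigr],\qquad
J(m)=\tfrac12E(S_1-S_2)^2,\qquad
\bar J(m)=J(m)/|m|.
\]
Thus $J(m)$ is the Fisher information of $Y$ about a normalized contrast of the effects. We also need
\begin{equation}\label{eq:T}
t(m)=\sum_{\ell=1}^d\frac{\sigma_\ell^2}{m_1\cdots m_\ell},\qquad T=\sigma_0^2+t(m).
\end{equation}
The first theorem reduces the comparison of designs to a comparison of the numbers $\bar J(m)$.

\begin{theorem}\label{thm:size}
Consider \eqref{eq:nested} or \eqref{eq:crossed} with regular densities. There is a constant $\kappa\in(0,\infty)$, depending only on $a,\alpha,P$, with the following properties.
\begin{parts}
\item For every $m$ we have $1/T\le J(m)\le I(f_0)$ and $\lim_{\delta\to0}\delta^2b_\delta(m)=\kappa^2/J(m)$.
\item For all sufficiently small $\delta$, every minimal design maximizes $\bar J(m)$. The loss factor of the pivot design is
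\[
\Lambda:=\lim_{\delta\to0}\frac{\Npiv(\delta)}{N_{\min}(\delta)}=\max_m\frac{\bar J(m)}{\bar J(\two)}.
\]
\item Both statements remain true if we admit only tests that have level $\alpha$ for all distributions of the components.
\end{parts}
\end{theorem}

\begin{remark}
\begin{parts}
\item For normal components $J(m)=1/T$, and $bJ(m)\sum_i\alpha_i^2$ is the noncentrality parameter in \citet[Table~1]{SKRR}.
\item By (iii), in all our results for small $\delta$ the densities need only serve as planning values for the power. The validity of the test need not depend on them.
\item Theorem~\ref{thm:size} is an application of standard methods, namely local asymptotic normality \citep{vdV} and permutation tests \citep{Hoeffding}. Our main concern is how the information depends on $m$.
\end{parts}
\end{remark}

\subsection{Information per observation}

In the nested model, the observations with given $i$ and $j$ form a cluster. To include unbalanced designs, we define a \emph{cluster} as the set $\Gamma$ of leaves of a finite rooted tree whose leaves all have depth $d$. Each node of depth $\ell$ carries an independent variable with density $f_\ell$. The observation at a leaf is a shift $s$ plus the sum of these variables along the path from the root. A cluster is \emph{replicated} if each node of depth less than $d$ has at least two children. We identify $m$ with the balanced cluster in which each node of depth $\ell-1$ has $m_\ell$ children.

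Let $p_{\Gamma,s}$ be the joint density of the observations, and put
\[
D^{\mathrm{KL}}_\Gamma(s)=\int p_{\Gamma,s}\log\frac{p_{\Gamma,s}}{p_{\Gamma,0}},
\qquad
D^{\mathrm H}_\Gamma(s)=1-\int\sqrt{p_{\Gamma,s}\,p_{\Gamma,0}}.
\]
The next result needs neither regularity nor small effects.

\begin{theorem}\label{thm:div}
Let $f_0,\dots,f_d$ be log-concave, let $s\in\R$, and let $D$ be $D^{\mathrm{KL}}$ or $D^{\mathrm H}$.
\begin{parts}
\item The ratio $D_m(s)/|m|$ is nonincreasing in each of $m_1,\dots,m_d$.
\item For every replicated cluster $\Gamma$,
\[
\frac{D_\Gamma(s)}{|\Gamma|}\le\frac{D_{\two}(s)}{2^d}.
\]
\end{parts}
\end{theorem}

\begin{remark}
\begin{parts}
\item The Kullback--Leibler divergence is additive over independent clusters. Hence, for fixed size and real $b$, the choice $m=\two$ maximizes the divergence between any two values of $(\mu,\alpha_1,\dots,\alpha_a)$. This is the analogue of \citet[Theorem~2.7(ii)]{SKRR}, with divergence in place of power.
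\item The superadditivity theorem of \citet{Carlen} points in the opposite direction: the trace of the Fisher information matrix of a random vector is at least the sum of the marginal informations. Theorem~\ref{thm:div} concerns a common shift of all coordinates. Its proof uses multivariate total positivity \citep{KR}, jointly in the observations and the shift.
\end{parts}
\end{remark}

\subsection{Minimal sample size}

We now state the pivot effect for nested classifications. Part~(i) is exact and concerns small effects. Part~(ii) loses a constant factor, but holds for all effects and includes unbalanced competitors.

\begin{theorem}\label{thm:pivot}
Consider the nested model \eqref{eq:nested} with log-concave densities.
\begin{parts}
\item If the densities are regular, then $\bar J(m)$ is strictly decreasing in each of $m_1,\dots,m_d$, and the pivot effect holds.
\item Let $\delta>0$ and $\gamma=\min(\alpha,1-P)$. Suppose that a design consists of independent replicated clusters, each assigned to one level of $A$, and that it admits an adequate test. Then its number $N$ of observations satisfies
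\[
N\ge\frac{(P-\alpha)^2}{34\log(2a/\gamma)}\,\Npiv(\delta).
\]
\end{parts}
\end{theorem}

\begin{remark}
\begin{parts}
\item Part~(i) is a statement about integer parameters. For the $F$-test, \citet[Example~4.1]{SKRR} show that rounding can obstruct the pivot effect when $\delta$ is large. We do not claim exact minimality for large $\delta$.
\item The constant in (ii) is not optimized. It does not depend on the densities, on $d$ or on $\delta$. By Example~\ref{ex:gamma} and Theorem~\ref{thm:fail}, no such constant exists for crossed models or for symmetric unimodal densities.
\item The other allocation results for these classifications that we know, such as \citet{Stepniak}, concern linear estimation or normal models. There the information is an explicit function of the variance components.
\end{parts}
\end{remark}

\section{Models with crossed factors}\label{sec:crossed}

In the crossed model, replicates have a second use. They help to locate the effect $\beta_j$, which is shared by all levels of $A$. For normal errors and no interaction this is of no value for the contrasts. For all other regular errors it increases the information per observation.

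To quantify this, let $\xi_1,\xi_2,\dots$ have a regular density $f$ with $\psi=-f'/f$, let $\beta$ have density $g$, all independent, and put
\begin{equation}\label{eq:IL}
I_L(f,g)=\tfrac12E\Bigl(E\bigl[\psi(\xi_1)-\psi(\xi_2)\mid\beta+\xi_1,\dots,\beta+\xi_L\bigr]^2\Bigr),\qquad L\ge2.
\end{equation}
In the next theorem, choosing the variance components means rescaling each density by a positive factor.

\begin{theorem}\label{thm:crossed}
Consider the crossed model \eqref{eq:crossed} with regular densities.
\begin{parts}
\item Let $g$ and $f_0$ be log-concave. Then the pivot effect holds for all choices of the variance components if and only if $f_1,\dots,f_d$ are normal.
\item In the model $A\times\bB$, keep $g$ and $f_1$ fixed and rescale $f_0$. Then
\[
\lim_{\sigma_0\to0}\Lambda=\frac{I(f_1)}{I_{2a}(f_1,g)},
\]
and this limit exceeds $1$ unless $f_1$ is normal.
\end{parts}
\end{theorem}

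\begin{example}\label{ex:gamma}
Let $G_0,G_1,\dots$ be independent gamma variables with shape $\rho$ and scale $1$. Up to centering, let the effect of $B$ be $-\log G_0$ and let the errors be $\log G_k$. These densities are regular and log-concave, with scores $\rho-G_0$ and $G_k-\rho$, and $I(f_1)=\rho$. For $\rho=1$ the observations are logarithms of exponential lifetimes with a random rate.

Observing $\log(G_k/G_0)$, $k=1,\dots,L$, is the same as observing the Dirichlet vector $W_k=G_k/(G_0+\dots+G_L)$. It is independent of the sum, whose mean is $R=(L+1)\rho$. Hence $E[G_k\mid W]=RW_k$, and
\[
\operatorname{Var}(RW_0)=\frac{L\rho^2}{R+1},\qquad
\tfrac12E(RW_1-RW_2)^2=\frac{\rho R}{R+1}.
\]
\begin{parts}
\item For $A\succ\bB$ take $L=n$. We get $\bar J(n)=\rho^2/((n+1)\rho+1)$, which decreases in $n$.
\item For $A\times\bB$ we get
\[
\lim_{\sigma_0\to0}\Lambda=1+\frac1{(2a+1)\rho}.
\]
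This is $6/5$ for $a=2$ and $\rho=1$, and it tends to infinity as $\rho\to0$. So the loss in the crossed model is unbounded even for log-concave densities.
\end{parts}
\end{example}

\begin{remark}
Loss of efficiency caused by many nuisance effects is a classical theme, see \citet{NS} and \citet{Lindsay}. A related characterization of normality is due to \citet[Theorem~4]{KYBM}: $n$ times the variance of the Pitman estimator is nonincreasing in $n$, with equality for some $n\ge2$ only in the normal case.
\end{remark}

\section{Log-concave versus unimodal distributions}\label{sec:unimodal}

We return to nested models. A mixture of two centered normal densities, the contamination model of \citet{Tukey}, is regular, symmetric and unimodal. One such component is enough to destroy the pivot effect, and the contamination can have arbitrarily small weight.

\begin{theorem}\label{thm:fail}
Consider the model $A\succ\bB$.
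\begin{parts}
\item For every $p\in(0,\frac12]$ there is $\eta>0$ such that
\[
f_0=(1-p)N(0,1)+pN(0,\eta^2),\quad f_1=N(0,2p^{4/3})
\qquad\text{give}\qquad \Lambda\ge p^{-1/3}/16.
\]
\item For every sufficiently large integer $1/p$ there is $\eta>0$ such that
\[
f_0=N(0,1),\quad f_1=(1-p)N(0,p^{-4/3})+pN(0,\eta^2)
\qquad\text{give}\qquad \Lambda\ge p^{-1/3}/70.
\]
\item Let $f_1=N(0,\sigma_1^2)$. The supremum of $\Lambda$ over all regular $f_0$ with variance $\sigma_0^2$ equals
\[
1+2\sigma_0^2/\sigma_1^2.
\]
\end{parts}
\end{theorem}

\begin{remark}
In (ii), a small fraction of the observations is very precise. A single precise observation cannot be recognized as such, but two in the same cluster nearly coincide and reveal the effect of $B$. In this way replicates reinforce each other. Theorem~\ref{thm:div} shows that log-concavity rules out such a gain.
\end{remark}

\section{Conclusions}

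For small effects and regular log-concave densities, the pivot effect holds in nested classifications of any depth, with integer parameters and with all tests admitted. In the corresponding crossed classifications its validity for all variance components characterizes normal inner components. Outside these two cases the pivot design can exceed the minimal size by an arbitrary factor. We have not treated models with further fixed or crossed factors, such as $A\times(\bB\succ\bC)$, and the best constant in Theorem~\ref{thm:pivot}(ii) remains open.

\appendix
\numberwithin{equation}{section}
\renewcommand{\thesection}{Appendix A}
\section{Proofs}
\renewcommand{\thesection}{A}

We use two published facts throughout.
\begin{itemize}
\item Marginals and convolutions of log-concave functions are log-concave \citep{Prekopa}.
\item A function $F\ge0$ is called MTP$_2$ if $F(x\vee y)F(x\wedge y)\ge F(x)F(y)$. Products and marginals of MTP$_2$ functions are MTP$_2$, and $(x,y)\mapsto f(x-y)$ is MTP$_2$ for log-concave $f$ \citep{KR}.
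\end{itemize}
We abbreviate ``differentiable in quadratic mean'' by DQM. A number added to a vector is added to each coordinate. The first two lemmas are standard.

\begin{lemma}\label{lem:score}
\begin{parts}
\item The location family of a regular density $f$ is DQM with score $-f'/f$. If a family is DQM with score $S$, then the family of distributions of a statistic $Y$, which may involve independent noise, is DQM with score $E[S\mid Y]$. In particular, passing to $Y$ does not increase the Fisher information.
\item If the family $Y+sw$, $s\in\R$, is DQM with score $S$ at $s=0$, then
\begin{equation}\label{eq:var}
ES^2=\sup_{\varphi\in C_c^\infty}\bigl\{2E\,\partial_w\varphi(Y)-E\varphi(Y)^2\bigr\}.
\end{equation}
Hence this information is lower semicontinuous under convergence in distribution.
\end{parts}
\end{lemma}

\begin{proof}
For (i) see \citet[Chapter~7]{vdV} and \citet{LY}. For (ii), differentiating $E\varphi(Y+sw)$ gives $E\,\partial_w\varphi(Y)=E[\varphi(Y)S]$, and $C_c^\infty$ is dense in $L^2$. Compare \citet[Section~4.4]{Huber}.
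\end{proof}

Let $X\sim N(h,I_a)$, $h_r=\frac r2(1,-1,0,\dots,0)$, and
\[
\Psi_r(x)=\sum_{i<k}\cosh\bigl(r(x_i-x_k)/2\bigr),\qquad r>0.
\]
The $\Psi_r$-test rejects for large $\Psi_r(X)$ and has size $\alpha$ at $h=0$. Let $\pi(r)$ be its power at $h_r$. The next lemma uses the symmetrization argument of \citet{Mudholkar}.

\begin{lemma}\label{lem:gauss}
Among tests of level $\alpha$ at $h=0$, the $\Psi_r$-test maximizes the average power over the permutations of $h_r$. Its power is at least $\pi(r)$ whenever $h_{\max}-h_{\min}\ge r$. The function $\pi$ is strictly increasing, with limits $\alpha$ at $0$ and $1$ at $\infty$.
\end{lemma}

\begin{proof}
The average likelihood ratio is a multiple of $\Psi_r$, so the first claim is the Neyman--Pearson lemma.

The acceptance region is convex and invariant under permutations and under $x\mapsto-x$. So the acceptance probability $\omega(h)$ is log-concave and has the same invariances. Let $h_1-h_2=r'\ge r$, and let $\tilde h$ be $h$ with these two coordinates exchanged. Then $(h-\tilde h)/2=h_{r'}$, and hence $\omega(h)\le\omega(h_{r'})$. The function $s\mapsto\omega(h_s)$ is even, log-concave and analytic, and it tends to $0$. It therefore decreases strictly for $s\ge0$. This proves the second claim.

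For $r'>r$, the first claim gives $\pi(r')\ge1-\omega(h_{r'})>\pi(r)$, and also the limit $1$. The limit at $0$ holds because $N(h_r,I_a)\to N(0,I_a)$ in total variation.
\end{proof}

The next lemma is the key step. It writes the derivative of the divergence as a sum over the leaves, and shows that each term is nonincreasing as the cluster grows.

\begin{lemma}\label{lem:leaf}
Let $f_0,\dots,f_d$ be log-concave, where $f_d$ is the convolution of a log-concave density with $N(0,\varepsilon)$. For $s>0$ and $k\in\Gamma$ put $\Delta_{k,\Gamma}=\partial_k\log(p_{\Gamma,s}/p_{\Gamma,0})$ and
\[
G^{\mathrm{KL}}_k(\Gamma,s)=\int p_{\Gamma,s}\,\Delta_{k,\Gamma},\qquad
G^{\mathrm H}_k(\Gamma,s)=\frac14\int\sqrt{p_{\Gamma,s}\,p_{\Gamma,0}}\;\Delta_{k,\Gamma}.
\]
Then, for both divergences,
\[
D_\Gamma'(s)=\sum_{k\in\Gamma}G_k(\Gamma,s),
\qquad\text{and}\qquad
G_k(\Gamma',s)\le G_k(\Gamma,s)\quad\text{for }k\in\Gamma\subset\Gamma'.
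\]
\end{lemma}

\begin{proof}
Write $p_s=p_{\Gamma,s}$, so that $p_s(y)=p_0(y-s)$. The density $p_0$ is log-concave and is a convolution with $N(0,\varepsilon I)$. It is thus smooth and positive, with $-\varepsilon^{-1}I\le\nabla^2\log p_0\le0$. So $\nabla\log p_0$ grows at most linearly, while $p_0$ decays exponentially. This justifies the differentiations under the integral below.

We have $D^{\mathrm{KL}}_\Gamma(s)=\int p_0(y)\{\log p_0(y)-\log p_0(y+s)\}\,dy$, with derivative $-\sum_k\int p_s\,\partial_k\log p_0$. Adding $\int\partial_kp_s=0$ gives the formula for $D^{\mathrm{KL}}$. The derivative of $D^{\mathrm H}_\Gamma$ is $\frac12\sum_k\int\sqrt{p_sp_0}\,\partial_k\log p_s$. Subtracting $\frac12\int\partial_k\sqrt{p_sp_0}=0$ gives the formula for $D^{\mathrm H}$.

Let $x_v$ denote the shift plus the sum of the variables on the path from the root to the node $v$. The function $(s,y)\mapsto p_{\Gamma,s}(y)$ arises from
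\begin{equation}\label{eq:tree}
f_0(x_{\mathrm{root}}-s)\prod_{v\ne\mathrm{root}}f_{\mathrm{depth}(v)}\bigl(x_v-x_{\mathrm{parent}(v)}\bigr)
\end{equation}
by integrating over the values at the non-leaves. Hence it is MTP$_2$ jointly in $s$ and $y$. In other words, for every cluster,
\begin{equation}\label{eq:mtp}
\partial_k\log p_{\Gamma,s}(y)\ \text{ is nondecreasing in $s$ and in each $y_l$, $l\ne k$.}
\end{equation}
In particular $\Delta_{k,\Gamma}\ge0$.

For the monotonicity it suffices to treat $\Gamma'=\Gamma\cup\{l\}$. Fix $y\in\R^\Gamma$, let $z$ be the new coordinate, and put
\[
q_s(z)=\frac{p_{\Gamma',s}(y,z)}{p_{\Gamma,s}(y)},\qquad
u_s(z)=\partial_k\log p_{\Gamma',s}(y,z).
\]
Differentiating $p_{\Gamma,s}(y)=\int p_{\Gamma',s}(y,z)\,dz$ in $y_k$ gives
\[
\Delta_{k,\Gamma}(y)=\int u_sq_s-\int u_0q_0.
\]
By \eqref{eq:mtp}, the functions $u_s$, $u_0$ and $q_s/q_0$ are nondecreasing in $z$. Therefore $\int u_sq_0\le\int u_sq_s$ and $\int u_0q_0\le\int u_0q_s$. Since $\Delta_{k,\Gamma'}(y,\cdot)=u_s-u_0$, we obtain
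\begin{equation}\label{eq:twosided}
\int\Delta_{k,\Gamma'}(y,z)\,q_s(z)\,dz\le\Delta_{k,\Gamma}(y),
\qquad
\int\Delta_{k,\Gamma'}(y,z)\,q_0(z)\,dz\le\Delta_{k,\Gamma}(y).
\end{equation}
Integrating the first inequality against $p_{\Gamma,s}$ proves the claim for $G^{\mathrm{KL}}$. As $\Delta_{k,\Gamma'}\ge0$, the Cauchy--Schwarz inequality and \eqref{eq:twosided} give $\int\Delta_{k,\Gamma'}\sqrt{q_sq_0}\,dz\le\Delta_{k,\Gamma}(y)$. Integrating against $\sqrt{p_{\Gamma,s}\,p_{\Gamma,0}}$ proves the claim for $G^{\mathrm H}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:size}}]
Put $\theta=(\mu+\alpha_i)_i$, and let $\Pi$ be the orthogonal projection of $\R^a$ onto the vectors with sum zero. Let $Y_j$ collect the observations with second index $j$, and let $\bar Y_j\in\R^a$ be its vector of cell means. The $Y_j$ are independent and identically distributed. By Lemma~\ref{lem:score}, their family is DQM in $\theta$, with score $S=(S_1,\dots,S_a)$ at $0$, and $J=J(m)\le I(f_0)$. By symmetry, $\Pi S$ has covariance matrix $J\Pi$.

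The difference of the first two cell means has variance $2T$. Its covariance with $S_1-S_2$ is $2E[\xi^0\psi_0(\xi^0)]=2$. The Cauchy--Schwarz inequality gives $J\ge1/T$.

Let $\kappa=\inf\{r:\pi(r)\ge P\}$. By Lemma~\ref{lem:gauss}, $0<\kappa<\infty$. We prove the lower bound for all tests, and the upper bound with a test as in (iii).

\emph{Lower bound.}
Let $r<\kappa$ and $b=\lceil r^2/(J\delta^2)\rceil$. Let $\mathcal L_\delta$ be the likelihood ratio against $\theta=0$, averaged over the permutations $\theta$ of $h_\delta$. By local asymptotic normality \citep[Theorem~7.2]{vdV}, under $\theta=0$ it converges in distribution to the average likelihood ratio $\mathcal L$ of Lemma~\ref{lem:gauss}. All these variables have mean $1$, so the convergence is uniformly integrable. Let $q$ be the $(1-\alpha)$-quantile of $\mathcal L$. Every test of level $\alpha$ has average power at most
\[
q\alpha+E(\mathcal L_\delta-q)_+\longrightarrow q\alpha+E(\mathcal L-q)_+=\pi(r)<P.
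\]
So for small $\delta$ there is no adequate test with this $b$, nor with a smaller one. Hence $\liminf\delta^2b_\delta(m)\ge\kappa^2/J$.

\emph{Upper bound.}
Let $\kappa<r<r'$ and $b=\lceil r'^2/(J\delta^2)\rceil$. Choose $\varepsilon\in(0,\alpha)$ such that the $\Psi_r$-test of size $\alpha-\varepsilon$ has power greater than $P$ at $h_r$.

Approximate $\Pi S$ in $L^2$ by $u(Y)$, where $u$ is smooth with compact support. By projecting and averaging, we may assume that $u=\Pi u$ and that $u$ commutes with permutations of the levels of $A$. Then $Eu=0$, $E[uu^\top]=\tau^2\Pi$ and $E[uS^\top]=c\Pi$, for numbers $\tau^2$ and $c$ close to $J$. Fix $u$ such that $c/\tau>\sqrt J\,r/r'$. With the overall mean $\hat\mu$, put
\[
W=\frac1{\tau\sqrt b}\sum_{j=1}^bu(Y_j-\hat\mu).
\]
Under $H_0$, whatever the distributions of the components, the law of the data is invariant if the levels of $A$ are permuted separately for each $j$. We reject if the corresponding permutation test of level $\alpha-\varepsilon$ based on $\Psi_r(W)$ rejects, or if
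\begin{equation}\label{eq:aux}
\Bigl|\sum_j\Pi\bar Y_j\Bigr|^2>\varepsilon^{-1}\sum_j|\Pi\bar Y_j|^2.
\end{equation}
The permutation mean of the left side of \eqref{eq:aux} is $\sum_j|\Pi\bar Y_j|^2$. By Markov's inequality the combined test has level $\alpha$.

The test is shift invariant, so let $\mu=0$. Suppose that its power is less than $P$ along a sequence $\delta\to0$ with alternatives $\theta$ of range at least $\delta$. After passing to a subsequence, either $\sqrt b\,|\theta|\to\infty$ or $\sqrt b\,\theta\to h$.

In the first case the left side of \eqref{eq:aux} is $b^2|\theta|^2(1+o_p(1))$ and the right side is $O_p(b|\theta|^2+b)$. So the power tends to $1$, a contradiction.

In the second case $h$ has range at least $r'/\sqrt J$. Under $\theta=0$ we have $\sqrt b\,\hat\mu=O_p(1)$, and the derivative of $u$ in the direction $(1,\dots,1)$ has mean zero by symmetry. By Taylor's formula, omitting $\hat\mu$ changes $W$ by $o_p(1)$. Le Cam's third lemma now gives $W\to N(ch/\tau,\Pi)$ under the alternatives, and $ch/\tau$ has range greater than $r$.

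Under random permutations, $\tau\sqrt b\,W$ is a sum of independent, centered, uniformly bounded vectors. Their average covariance matrix is $\frac1{b(a-1)}\sum_j|u(Y_j-\hat\mu)|^2\,\Pi$. This tends to $\tau^2\Pi$ in probability under $\theta=0$, and by contiguity under the alternatives. So the permutation distribution of $W$ tends to $N(0,\Pi)$, and the critical value tends to that of the $\Psi_r$-test of size $\alpha-\varepsilon$. By Lemma~\ref{lem:gauss} the limiting power exceeds $P$, again a contradiction. Hence $\limsup\delta^2b_\delta(m)\le\kappa^2/J$, and (i) follows.

\emph{Comparison of all designs.}
Two distributions with Hellinger affinity $1-D$ have total variation distance at most $\sqrt{2D}$, and $D$ is subadditive for products. For $f_0$ and its shift by $\delta$ we have $D\le\delta^2I(f_0)/8$. The data arise from the variables $\theta_i+\xi^0_{ij}$ by adding independent noise. Comparing $\theta=0$ with $\theta=(\delta,0,\dots,0)$, we obtain
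\[
(P-\alpha)^2\le b_\delta(m)\,\delta^2I(f_0)/4\qquad\text{for all $m$ and $\delta$.}
\]
Since $\Npiv(\delta)=O(\delta^{-2})$, only a fixed finite set of vectors $m$ can be minimal for small $\delta$. Also $\bar J(m)\le I(f_0)/|m|$, so $\bar J$ has a maximum. Now (ii) follows from (i), for either class of tests.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:div}}]
By reflecting all densities we may assume $s>0$. Add an independent $N(0,\varepsilon)$ variable to each error. This does not increase $D_\Gamma(s)$, and both divergences are lower semicontinuous under weak convergence. So the perturbed divergences tend to $D_\Gamma(s)$ as $\varepsilon\to0$, and we may assume the hypothesis of Lemma~\ref{lem:leaf}.

In a balanced cluster all leaves are equivalent, so $D_m'(s)/|m|=G_k(m,s)$. By Lemma~\ref{lem:leaf} this is nonincreasing in each $m_\ell$. In a replicated cluster, every leaf $k$ belongs to a subcluster of type $\two$. Hence $G_k(\Gamma,s)\le D_{\two}'(s)/2^d$ for every $k$. Summing over $k$ and integrating from $0$ to $s$ proves (i) and (ii).
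\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pivot}}]
(i) Let $Y_\Gamma$ be the observations of a cluster at $s=0$, and let $\xi_v$ be the variable at the node $v$. Put
\[
U_\Gamma=E[\psi_0(\xi_{\mathrm{root}})\mid Y_\Gamma],\qquad
V_{k,\Gamma}=E[\psi_d(\xi_k)\mid Y_\Gamma],\qquad
J_k(\Gamma)=E[U_\Gamma V_{k,\Gamma}].
\]
The shift $s$ can be added either at the root or at all leaves. By Lemma~\ref{lem:score}, both $U_\Gamma$ and $\sum_kV_{k,\Gamma}$ are therefore the score for $s$, and they agree almost surely. In the nested model the $S_i$ are independent copies of $U_m$. Thus $J(m)=\sum_kJ_k(m)$, and $\bar J(m)=J_k(m)$ by symmetry.

It suffices to show that $J_k(\Gamma')<J_k(\Gamma)$ for $k\in\Gamma$ and $\Gamma'=\Gamma\cup\{l\}$. We have
\begin{equation}\label{eq:cov}
J_k(\Gamma')-J_k(\Gamma)=E\,\Cov(U_{\Gamma'},V_{k,\Gamma'}\mid Y_\Gamma).
\end{equation}
Condition on $Y_\Gamma=y$, and take a path $v_0,\dots,v_q=l$ in the tree, starting at a non-leaf. By \eqref{eq:tree}, the values $x_{v_0},\dots,x_{v_q}$ form a Markov chain. The conditional density of $x_{v_i}$ given $x_{v_{i+1}}=z$ is proportional to $w(x)f(x-z)$. Here $w>0$ does not depend on $z$, and $f$ is one of the $f_\ell$ or its reflection.

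For $z<z'$ the ratio $f(x-z')/f(x-z)$ is nondecreasing in $x$. It is not constant, since it is a ratio of two different probability densities. Two nondecreasing nonconstant functions have positive covariance under a positive density. Hence, if $\varphi$ is nondecreasing, nonconstant and integrable, then $E[\varphi(x_{v_i})\mid x_{v_{i+1}}=z]$ is strictly increasing in $z$. By induction along the path, so is $E[\varphi(x_{v_0})\mid x_l=z]$.

Apply this with $v_0$ the root and $\varphi=\psi_0$, and then with $v_0$ the parent of $k$ and $\varphi(x)=-\psi_d(y_k-x)$. Both functions are nondecreasing and nonconstant, and they are integrable for almost all $y$. It follows that $U_{\Gamma'}$ is strictly increasing and $V_{k,\Gamma'}$ is strictly decreasing in the new observation. So \eqref{eq:cov} is negative. The pivot effect now follows from Theorem~\ref{thm:size}(ii).

(ii) Write $D=D^{\mathrm H}_{\two}$. Some level of $A$ has at most $N/a$ observations. Compare $\theta=0$ with the alternative in which this level is shifted by $\delta$. By subadditivity over the clusters and Theorem~\ref{thm:div}(ii),
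\begin{equation}\label{eq:low}
(P-\alpha)^2\le2\,\frac Na\,\frac{D(\delta)}{2^d}.
\end{equation}

In the design $(b,\two)$, let $\mathcal L_i$ be the likelihood of $\theta_i$, with the upper semicontinuous version of the density. It is log-concave and vanishes at infinity. Let $\hat\theta_i$ be its smallest maximizer. If $\hat\theta_i\ge\theta_i+\delta/4$, then $\mathcal L_i(\theta_i+\delta/4)\ge\mathcal L_i(\theta_i)$, and similarly on the other side. Markov's inequality for the square root of the likelihood ratio gives
\[
\Prob\bigl(|\hat\theta_i-\theta_i|\ge\delta/4\bigr)\le2\bigl(1-D(\delta/4)\bigr)^b\le2e^{-bD(\delta)/16}.
\]
Here we used that $D$ is even, and that $\sqrt{D(\delta)}\le4\sqrt{D(\delta/4)}$ by the triangle inequality.

Reject if the range of the $\hat\theta_i$ exceeds $\delta/2$. This test is adequate once $b\ge16\log(2a/\gamma)/D(\delta)$. Since $D\le1<\log(2a/\gamma)$, we get $b_\delta(\two)\le17\log(2a/\gamma)/D(\delta)$. Together with \eqref{eq:low} this proves the claim.
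\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:crossed}}]
\emph{Normal inner components.}
The deviations from the cell means are then independent of the cell means, and their distribution does not involve $\theta$. The vector of cell means is $\theta+X+\sqrt t\,Z$. Here $t=t(m)$, $Z\sim N(0,I_a)$, and $X=(\beta+\xi^0_i)_i$ has a log-concave density.

Let $p_t$ be the density of $X+\sqrt t\,Z$, let $v=(1,-1,0,\dots,0)/\sqrt2$, and put $u=\partial_v\log p_t$. Then $J(m)=F(t):=\int p_tu^2$. The matrix
\[
Q=-\nabla^2\log p_t=t^{-1}I-t^{-2}\Cov(X\mid X+\sqrt t\,Z=\cdot\,)
\]
has eigenvalues in $[0,1/t)$, because $p_t$ is log-concave and the conditional covariance matrix is positive definite.

We use the familiar heat flow computation, compare \citet{Villani}. From $\partial_tp_t=\frac12\Delta p_t$, with $\Delta$ the Laplacian, we get
\[
\partial_t(p_tu^2)=\tfrac12\Delta(p_tu^2)-p_t|Qv|^2,
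\qquad
\partial_v(p_tu)=p_tu^2-p_t\,v^\top Qv.
\]
The functions $p_tu^2$ and $p_tu$ are integrable, locally uniformly in $t$, and $Q$ is bounded. Integrating against smooth cutoffs that increase to $1$ yields $F'(t)=-\int p_t|Qv|^2$ and $F(t)=\int p_t\,v^\top Qv$. Hence
\[
\bigl(tF(t)\bigr)'=\int p_t\,v^\top Q(I-tQ)v>0.
\]
Indeed, the integrand is positive unless $Qv=0$, and $Qv$ cannot vanish almost everywhere because $F(t)>0$.

Now $\bar J(m)=tF(t)/(|m|\,t)$. By \eqref{eq:T}, $t$ is strictly decreasing and $|m|\,t$ is nondecreasing in each $m_\ell$. So $\bar J$ is strictly decreasing, and the pivot effect holds.

\emph{The numbers $I_L$.}
By the law of large numbers, the sequence $(\beta+\xi_k)_{k\ge1}$ determines $\beta$, $\xi_1$ and $\xi_2$. By martingale convergence, $I_L(f,g)$ increases to $I(f)$.

Suppose that $I_L(f,g)=I(f)$ for some finite $L$. Then $\psi(\xi_1)-\psi(\xi_2)$ is almost surely a function of $(\beta+\xi_k)_{k\le L}$. Since all densities are positive, Fubini's theorem gives
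\[
\psi(x_1+s)-\psi(x_1)=\psi(x_2+s)-\psi(x_2)\qquad\text{for almost all }(x_1,x_2,s).
\]
The function $\psi$ is locally integrable, and its distributional derivative is thus translation invariant. So $\psi$ is affine and $f$ is normal. We conclude that
\begin{equation}\label{eq:strict}
I_L(f,g)<I(f)\quad\text{for all $L$, unless $f$ is normal.}
\end{equation}

\emph{A non-normal inner component.}
Fix $\ell\ge1$. Keep $g$ and $f_\ell$, and multiply all other components by $\varepsilon$. Put $\nu=m_1\cdots m_\ell$, and let $U$ consist of the $a\nu$ variables $\theta_i+\beta_1+\xi^\ell_{i1k_1\dots k_\ell}$. The score of $U$ for $\theta_i$ is the sum of the $\nu$ variables $E[\psi_\ell(\xi^\ell_{i1k_1\dots k_\ell})\mid U]$. These $a\nu$ conditional expectations are exchangeable. So the information of $U$ in the direction $v$ is $\nu I_{a\nu}(f_\ell,g)$.

The data $Y_1$ arise from $U$ by copying coordinates and adding independent noise. Conversely, choosing one observation below each node of depth $\ell$ gives a subvector of $Y_1$ that tends to $U$ as $\varepsilon\to0$. The two parts of Lemma~\ref{lem:score} give
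\begin{equation}\label{eq:limit}
\bar J(m)\le\frac{I_{a\nu}(f_\ell,g)}{m_{\ell+1}\cdots m_d},
\qquad
\lim_{\varepsilon\to0}\bar J(m)=\frac{I_{a\nu}(f_\ell,g)}{m_{\ell+1}\cdots m_d}.
\end{equation}
If $f_\ell$ is not normal, take $m=(m_1,2,\dots,2)$ with $m_1$ large. By \eqref{eq:strict} and \eqref{eq:limit}, $\bar J(m)>\bar J(\two)$ for small $\varepsilon$, so $\Lambda>1$. This completes (i).

For $d=\ell=1$, \eqref{eq:limit} gives $\bar J(2)\to I_{2a}(f_1,g)$ and $\max_n\bar J(n)\to I(f_1)$. With \eqref{eq:strict}, this proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fail}}]
For a density $q$ on $\R$ or $\R^2$, let $I(q)$ be the information about a common shift of all coordinates. Let $q=\sum_kw_kq_k$ be a mixture of centered normal densities with covariance matrices $\Sigma_k\le\Sigma_0$. Then $q\ge w_kq_k$ and $q\ge w_0q_0\ge w_0(\det\Sigma_k/\det\Sigma_0)^{1/2}q_k$. By Minkowski's inequality,
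\begin{equation}\label{eq:mix}
\sqrt{I(q)}\le\sum_k\sqrt{c_k},\qquad
c_k=I(q_k)\min\biggl\{w_k,\ \frac{w_k^2}{w_0}\sqrt{\frac{\det\Sigma_0}{\det\Sigma_k}}\biggr\}.
\end{equation}
In (i) and (ii) we take $\eta\le1$.

(i) The cluster mean is sufficient, so $J(n)=I(f_0*N(0,t))$ with $t=2p^{4/3}/n$. For $n=2$ we have $c_0\le1$ and $c_1\le t^{-1}\cdot2p^2\sqrt{2/t}=2\sqrt2$. Hence $J(2)\le8$ and $\bar J(2)\le4$, for every $\eta\le1$.

Now let $n\to\infty$ and $\eta=t$. By scaling, $tJ(n)$ is the information of $pN(0,1+t)+(1-p)N(0,1+1/t)$. On test functions with compact support this mixture converges to $pN(0,1)$. So $\liminf tJ(n)\ge p$ by \eqref{eq:var}. For a large $n$ and this $\eta$ we get
\[
\bar J(n)=\frac{tJ(n)}{2p^{4/3}}\ge\frac{p^{-1/3}}4,
\]
which proves (i).

(ii) Put $K=p^{-2/3}$. For $n=2$ the cluster density is a mixture of four normal densities. Each has $I(q_k)\le I(f_0)=1$.
\begin{itemize}
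\item If both errors have variance $K^2$, then $w_0=(1-p)^2$, $\det\Sigma_0=K^4+2K^2$ and $c_0\le2/K^2=2p^{4/3}$.
\item If exactly one error has variance $\eta^2$, then $w_k=p(1-p)$ and $\det\Sigma_k\ge K^2$. So $c_k\le2Kp^2=2p^{4/3}$.
\item If both errors have variance $\eta^2$, then $c_k\le p^2\le p^{4/3}$.
\end{itemize}
By \eqref{eq:mix}, $\bar J(2)\le\frac12(3\sqrt2+1)^2p^{4/3}\le14p^{4/3}$.

Now let $n=1/p$, and first let $\eta=0$. By Lemma~\ref{lem:score}(i), the information of a cluster is $E(E[\xi^0\mid Y]^2)$. Consider the event that at least two errors vanish. It is independent of $\xi^0$, and almost surely it is the event that two observations coincide. On this event their common value is $\xi^0$. So the information is at least the probability of the event, which tends to $1-2/e>1/4$ as $n\to\infty$. By lower semicontinuity, $J(n)\ge1/5$ for large $n$ and sufficiently small $\eta>0$. Hence $\bar J(n)\ge p/5$, which proves (ii).

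(iii) We have $\bar J(n)\le1/\sigma_1^2$ by Lemma~\ref{lem:score}(i), and $\bar J(2)\ge1/(2\sigma_0^2+\sigma_1^2)$ by Theorem~\ref{thm:size}(i). This gives the upper bound.

For sharpness, let $F_X(t)$ be the information of $X+\sqrt t\,Z$, with $Z$ standard normal and independent of $X$. If $X$ has density $f_0$, then $\bar J(n)=tF_X(t)/\sigma_1^2$ with $t=\sigma_1^2/n$. We use two observations.

First, for fixed $t$, $F_X(t)$ is continuous under convergence of $X$ in distribution. To see this, let $\phi$ be the $N(0,t)$ density and $q(y)=E\phi(y-X)$. Then $q'(y)^2/q(y)\le E(\phi'^2/\phi)(y-X)$. Both sides converge pointwise, and the right side always has integral $1/t$. So generalized dominated convergence applies.

Second, if $X$ has finite support, then $tF_X(t)=E(E[Z\mid X+\sqrt t\,Z]^2)\to1$ as $t\to0$. Indeed, subtracting the nearest support point and dividing by $\sqrt t$ gives an estimate $\hat Z$ with $|\hat Z|\le|Z|$ and $\Prob(\hat Z=Z)\to1$.

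Choose a centered and scaled binomial variable $X$ of variance $\sigma_0^2$, with so many trials that $F_X(\sigma_1^2/2)$ is close to the normal value $1/(\sigma_0^2+\sigma_1^2/2)$. Next choose $n$ so large that $tF_X(t)$ is close to $1$ at $t=\sigma_1^2/n$. Finally, let $f_0$ be the density of $\sqrt{1-\eta^2}\,X+\eta\sigma_0Z'$, with an independent standard normal $Z'$ and small $\eta>0$. It is regular and has variance $\sigma_0^2$. By continuity, $\bar J(n)/\bar J(2)$ is as close to $1+2\sigma_0^2/\sigma_1^2$ as we wish.
\end{proof}

\end{document}
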